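# How Much Can Width Improve Generalization? A Sharp Threshold via a Generalized XOR Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When two neural networks fit the same training set, the wider one often has the smaller test error. Brutzkus and Globerson proved a gap of this kind for a convolutional model of VC dimension at most 15. We prove that for fully connected two-layer ReLU networks the gap can be exponential, and we locate the width at which it opens. The inputs are Gaussian in $\mathbb R^d$, and the labels come from a teacher with $2k$ neurons that generalizes XOR. Both layers are trained by unmodified gradient flow, with an initialization scale that depends on the sample size but not on the width. For every sample size $n$ between $\mathrm{poly}(k)$ and $k^{\Omega(d)}$, every width above $n^5$ reaches zero training loss. Widths up to $k^{(1-\varepsilon)d}$ predict essentially no better than the zero function, while widths from $k^{d+O(1)}$ on have vanishing test error.

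## 1 Introduction

Adding neurons to a network that already fits its training set can lower its test error (Neyshabur et al., 2015a). Proving this takes two results about the same training algorithm: an upper bound on the error of the large network, and a lower bound on the error of the small one. Both must hold at the end of training, when the loss is zero.

Brutzkus and Globerson (2018) obtained such a pair of results for a max-pooling network that detects two-bit XOR patterns. They attributed the gap to *exploration* at initialization and *clustering* during training. Their gap concerns rare inputs: in their first numerical example it is 2 versus 129 samples, for a test error below 0.005. This leaves three questions. Does the effect occur in ordinary fully connected networks on isotropic data? Can it separate complete failure from almost perfect prediction? How much width does it take?

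We answer all three in a teacher–student problem. The teacher has $2k$ neurons of alternating signs, equally spaced in a hidden plane of $\mathbb R^d$, where $k$ is at least a fixed power of $d$. The zero function has test error 1. The student has $m$ neurons and is trained on $n$ samples. For $\mathrm{poly}(k)\le n\le k^{\Omega(d)}$ we prove the following.

| Width | Final training loss | Final test error |
|---|---|---|
| $n^5\le m\le k^{(1-\varepsilon)d}$ | $0$ | at least $1-1/k$ |
| $m\ge k^{d+O(1)}$ | $0$ | at most $1/k$ |

With $k=\mathrm{poly}(d)$, raising the width to a power arbitrarily close to 1 turns failure with $d^d$ samples into success with $\mathrm{poly}(d)$ samples. The network that fails can represent the teacher exactly, and it has far more neurons than samples.

Informally, training is a race. If the initial weights have total squared norm $\alpha$, typical neurons memorize the sample in time about $n/\alpha$, and then training stops. A neuron that starts within about $1/k$ of the hidden plane turns toward a teacher direction and grows exponentially. A network contains such neurons only if its width is at least about $k^d$. When there are enough of them, they form $2k$ equal clusters and fit the labels in time $\mathrm{poly}(k)$, leaving almost nothing to memorize.

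For the race to depend on the width, $n/\alpha$ must be large. The usual lazy-training argument then does not apply, and its conclusion is in fact false for the wide network. The main technical work is to control every neuron of the narrower network until the sample is memorized, and to prove global convergence of the wide one although some of its neurons travel far.

The result has two limitations. It concerns a window of initialization scales somewhat below $n$. The threshold width is exponential in $d$, although it is polynomial in $k$ for fixed $d$.

## 2 Related Work

We know of no earlier proof of a superpolynomial sample complexity gap between two widths that both interpolate under the same gradient method.

After Brutzkus and Globerson (2018), the closest work is that of Edelman et al. (2023), who view width as a parallel search for lucky neurons. For sparse parities they prove a tradeoff between width and data using sparse initialization and layerwise step sizes, and they leave dense initialization open. Their lower bound is a statistical query bound for perturbed gradients, so it does not describe an interpolating network.

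For random features and linearized networks, the effect of width is well understood (Mei and Montanari, 2022; Montanari and Zhong, 2022), but the infinitely wide limit is a kernel method. Martin et al. (2026) find width-dependent recovery thresholds for quadratic networks. Wei et al. (2019), Chizat and Bach (2020) and Telgarsky (2023) give sample-efficient guarantees at infinite or exponential width, without showing that a narrower interpolating network fails. Glasgow et al. (2025) and Wang and Yang (2027) study the width needed to follow the mean-field dynamics.

Our teacher is essentially the one that Diakonikolas et al. (2020) used for correlational statistical query lower bounds. Several other ideas are borrowed:

- the scale parameter and the path-length argument from lazy training (Chizat et al., 2019; Du et al., 2019);
- the separate time scales of feature learning and overfitting (Montanari and Urbani, 2025);
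- the division of training into alignment and fitting (Maennel et al., 2018; Glasgow, 2024);
- bounding the instability of a neuron by its speed (Glasgow et al., 2025);
- bounding a gradient from below by its radial part (Lyu and Li, 2020).

## 3 Warm up: a Single Neuron

We first study one neuron that feels the teacher and only a small disturbance from the other neurons.

### 3.1 Problem Formulation

**Data Generating Distribution:** Let $d\ge4$ and $k$ be even, let $x\sim N(0,I_d)$, and let $\sigma(t)=\max\{t,0\}$. Fix an orthonormal pair $e_1,e_2$, unknown to the learner. The label is
$$
y=f^*(x)=\frac1{2k\gamma}\sum_{l=0}^{2k-1}(-1)^l\sigma(p_l\cdot x),\qquad p_l=\cos\tfrac{\pi l}k\,e_1+\sin\tfrac{\pi l}k\,e_2 ,
$$
where $\gamma>0$ is chosen so that $\mathbb E f^*(x)^2=1$. For $k=2$, the sign of $f^*$ is the XOR of the signs of $(e_1+e_2)\cdot x$ and $(e_1-e_2)\cdot x$. We take $k$ to be large.

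**Notations:** The letters $c,C$ and the symbols $\lesssim,\asymp,O(\cdot)$ refer to positive absolute constants. For a unit vector $u$, let $\psi$ be its angle to the hidden plane, and let $\theta$ be the polar angle of its projection. *Sector* $l$ is the set where $|\theta-\pi l/k|<\pi/(2k)$. Put
$$
\varphi(u)=\mathbb E[f^*(x)\sigma(u\cdot x)],
$$
and let $\nabla\varphi$ be its gradient on the sphere.

**Lemma 3.1. Correlation Landscape.** *We have $\gamma\asymp k^{-2}$ and $|f^*(x)|\lesssim\|x\|$. Let $D(u)=\min\{1,k\min_l\|u-p_l\|\}$. There is a decreasing function $b(\psi)\geq0$ with $b(0)\asymp\gamma$ such that:*

1. *$\varphi$ has the sign of $\cos k\theta$, $\ |\varphi|\asymp b(\psi)|\cos k\theta|$, and $\gamma-|\varphi|\asymp\gamma D^2$.*
2. *$|\varphi|+\|\nabla\varphi\|/k\lesssim\gamma e^{-ck\psi}$.*
3. *For $\psi\le1/2$, we have $|b'|\lesssim kb$, $\ \|\nabla\varphi\|\asymp kbD$ and $\|\nabla^2\varphi\|\lesssim k^2b$.*

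### 3.2 Exploration and Clustering

By Lemma 3.1, a neuron notices the teacher only if $\psi$ is not much larger than $1/k$. This is rare.

**Lemma 3.2. Exploration at Initialization.** *For a uniformly random unit vector, $\mathbb P(\psi\le s)=\sin^{d-2}s$, and $\theta$ is uniform and independent of $\psi$.*

This holds because $\sin^2\psi$ has the $\mathrm{Beta}(\frac{d-2}2,1)$ distribution.

In Section 4 each neuron will have output weight $\sinh\chi$ and input weight $(\cosh\chi)u$. Its equations will take the form
$$
\chi'=\varphi(u)+\epsilon_1,\qquad u'=\tanh\chi\,\big(\nabla\varphi(u)+\epsilon_2\big),\qquad \chi(0)=0,\quad u(0)=u^0, \tag{1}
$$
with disturbances $|\epsilon_1|,\|\epsilon_2\|\le\epsilon(t)$. Let $(\bar\chi,\bar u)$ be the undisturbed solution from the same starting point.

**Lemma 3.3. Clustering Dynamics.** *Let $\zeta=k^{-88}$ and $E=\zeta^{K_0}$, where $K_0\geq2$ is a suitable absolute constant. Suppose that (1) holds on $[0,t]$, with $t\le k^4$, $\int\epsilon\le E$ and $\int\epsilon^2\le E^2$.*

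*(a) If $|\chi(t)|\ge2$, then $\operatorname{sign}(\chi)\varphi(u)\ge\gamma-2E^2$ at time $t$. Hence $u(t)$ is within $O(E)$ of some $p_l$ with $(-1)^l=\operatorname{sign}\chi$.*

*(b) If $|\varphi(u^0)|\ge\zeta$, then $u$ stays in its sector and $|\chi-\bar\chi|\lesssim k^4\zeta$. Moreover, $|\bar\chi(t)|\ge\gamma\big(t-C/(k|\varphi(u^0)|)\big)$.*

*(c) If $|\varphi(u^0)|<\zeta$ and the initial angle is $\psi^0\le k^{-1/2}$, then $|\chi(t)|\le1+\gamma(t-t_b)_+$, where $t_b=c\log k/(k\,b(\psi^0))$.*

Thus every neuron that grows joins a cluster, and the neurons that are sensitive to the disturbance start to grow late. Lemmas 3.1 and 3.3 are proved in Appendix A.

## 4 The Learning Problem

**Neural Architecture:** The student is $f(x)=\sum_{j=1}^m\tilde a_j\sigma(\tilde w_j\cdot x)$. Initially $\tilde a_j=0$, and the $\tilde w_j$ are independent $N(0,\frac{\alpha}{md}I_d)$ vectors. The scale $\alpha$ does not depend on $m$, as in the mean-field parameterization. The test error is $\operatorname{err}(f)=\mathbb E(f(x)-f^*(x))^2$.

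**Training Algorithm:** We are given $n$ independent samples $(x_i,y_i)$. Write $\langle g,h\rangle_n=\frac1n\sum_ig(x_i)h(x_i)$ and $r=y-f$. Both layers follow gradient flow on $L=\frac12\|r\|_n^2$ at the same rate, without noise or regularization.

The value of $\sigma'(0)$ may be chosen in $[0,1]$ separately for each neuron, sample and time. Our results hold for every absolutely continuous solution of this differential inclusion. Along any solution, $-L'$ equals the squared speed almost everywhere, because $\tilde w_j\cdot x_i$ has derivative zero almost everywhere on its zero set. In particular, solutions exist for all time.

**Notations:** Define $\nu_j$ by $\|\tilde w_j(0)\|^2=\alpha\nu_j$, and put $(a_j,w_j)=(\tilde a_j,\tilde w_j)/\|\tilde w_j(0)\|$. Then $u_j^0=w_j(0)$ is uniform on the sphere and independent of $\nu_j$, and
$$
f(x)=\alpha\sum_j\nu_ja_j\sigma(w_j\cdot x),\qquad a_j'=F_r(w_j),\qquad w_j'=a_jG_r(w_j),
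$$
where
$$
F_r(w)=\langle r,\sigma(w\cdot x)\rangle_n,\qquad G_r(w)=\langle r,\sigma'(w\cdot x)x\rangle_n .
$$
For a family $v=(v_j)$, let $|v|_q=(\sum_j\nu_j\|v_j\|^q)^{1/q}$ and $\|v\|_\alpha=\sqrt\alpha\,|v|_2$. With $\Theta=(a,w)$ we have $L'=-\|\Theta'\|_\alpha^2$.

Since $F_r(w)=w\cdot G_r(w)$, the quantity $\|w_j\|^2-a_j^2=1$ is conserved. We may therefore write $a_j=\sinh\chi_j$ and $w_j=(\cosh\chi_j)u_j$, which gives
$$
\chi_j'=F_r(u_j),\qquad u_j'=\tanh\chi_j\,(I-u_ju_j^\top)G_r(u_j). \tag{2}
$$

## 5 Theoretical Analysis

Fix $\varepsilon\in(0,1/2)$. Below, $K$ is a sufficiently large absolute constant, and $\delta>0$ is sufficiently small in terms of $\varepsilon$. We assume that
$$
k\ge d^{1/\delta},\qquad k^K\le n/\alpha\le n^\delta,\qquad n\le k^{\delta d},\qquad m\ge n^5. \tag{3}
$$
These conditions imply $n\ge k^{K/\delta}$ and $d\ge K/\delta^2$, so $k$ is large. "With high probability" means with probability $1-O(1/k)$ over the sample and the initialization.

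### 5.1 All Widths Optimize Well

**Theorem 5.1. Convergence.** *Assume (3) and let $T=k^{12}n/\alpha$. With high probability, for all $t\geq0$,*
$$
\|r_t\|_n\le2e^{-t/T},\qquad\int_t^\infty\|\Theta'\|_\alpha\le\sqrt T\,\|r_t\|_n .
$$
*In particular, the parameters converge to a global minimum with zero loss.*

The proof in Appendix B shows that the features stay linearly independent under any displacement that is small on average. A small fraction of the neurons may move arbitrarily far.

### 5.2 Wide Network

**Theorem 5.2. Clustering and Generalization.** *Assume (3) and $m\ge k^{d+K}$. With high probability, $\operatorname{err}(f_t)\le1/k$ for all $t\in[k^4,\infty]$.*

The proof is in Appendix C. While the output is small, Lemma 3.3 shows that the growing neurons form $2k$ clusters of almost equal mass. The network is then close to a small multiple of $f^*$. An energy inequality keeps it close to a multiple of $f^*$ until that multiple is almost 1. Memorizing what remains adds too little norm to harm the test error.

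### 5.3 Narrow Network

**Theorem 5.3. Insufficient Exploration.** *Assume (3) and $m\le k^{(1-\varepsilon)d}$. With high probability, $\operatorname{err}(f_t)\ge1-1/k$ for all $t\in[0,\infty]$.*

No neuron starts near the plane. The difficulty is that the sample determines the plane, so memorizing it could still lead a neuron there. In Appendix D we show that the labels behave almost like independent centered variables in moments of high order. This controls all $m$ neurons at once.

### 5.4 An Exponential Sample Complexity Gap

The three theorems give the main result.

**Theorem 5.4. Sharp Width Threshold.** *For every $\varepsilon\in(0,1/2)$ there is $\delta>0$ with the following property. Let $d$ and $k\ge d^{1/\delta}$ be even, let $k^{K/\delta}\le n\le k^{\delta d}$, and set $\alpha=n^{1-\delta}$. Train two networks, of widths $\lfloor k^{(1-\varepsilon)d}\rfloor$ and $\lceil k^{(1+\varepsilon)d}\rceil$. With probability $1-O(1/k)$, both converge to zero training loss, the first has test error at least $1-1/k$, and the second has test error at most $1/k$.*

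*Proof.* Both widths satisfy (3), and $\varepsilon d\ge K$. ∎

Two choices of parameters illustrate the theorem. If $k\approx d^{1/\delta}$, the wider network succeeds with $d^{O_\varepsilon(1)}$ samples, while the narrower one still fails with $d^d$ samples. If $d$ is a large constant and $k\to\infty$, all sizes are polynomial in $k$. The exponent $K/\delta$ that suffices for the wider network does not depend on $d$, while the narrower one fails up to exponent $\delta d$.

## 6 Conclusions

In a fully connected ReLU network, width alone can decide whether gradient flow memorizes a sample or recovers its teacher. The transition occurs at the width where initialization starts to supply useful neurons, which can be exponentially larger than the width needed to interpolate. It remains open to narrow the transition window, and to determine what the narrower network converges to from much smaller initializations.

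## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

**Fourier expansion.** For unit vectors $u,v$ with inner product $t$,
$$
\mathbb E\,\sigma(u\cdot x)\sigma(v\cdot x)=\frac t4+\kappa(t),\qquad \kappa(t)=\frac{\sqrt{1-t^2}+t\arcsin t}{2\pi}=\sum_{q\text{ even}}\kappa_qt^q .
$$
Here $\kappa_q>0$ and $\sum q\kappa_q<\infty$. Put $\rho=\cos\psi$. The alternating sum over $l$ keeps only the frequencies that are odd multiples of $k$, so
$$
\varphi=\sum_{j\text{ odd}}b_{jk}(\psi)\cos(jk\theta),\qquad b_N=\frac1\gamma\sum_{q\ge N,\ q\text{ even}}\kappa_q2^{1-q}\binom q{(q-N)/2}\rho^q .
$$
Let $b=b_k$. For even $N\geq2$, the $N$th cosine coefficient of $\sigma(\cos\theta)$ has absolute value $2/(\pi(N^2-1))$. Hence $b_N(0)=4/(\pi^2\gamma(N^2-1)^2)$. The normalization of $f^*$ says that $\varphi(p_0)=\gamma$. It follows that $b(0)\asymp\gamma\asymp k^{-2}$. Summing the Fourier series of $f^*$ gives $|f^*(x)|\lesssim\|x\|$.

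**Dependence on $\psi$.** Let $q$ be random, with probabilities proportional to the terms of $b_N$, and let $P=\mathbb Eq$. Then
$$
b_N'=-P\tan\psi\; b_N,\qquad b_N''=\big(\tan^2\!\psi\;\mathbb E[q(q-1)]-P\big)b_N,\qquad P'=-\tan\psi\operatorname{Var}q .
$$
The equation $(1-t^2)\kappa''+t\kappa'-\kappa=0$ implies that the planar function $\kappa(\rho\cos\theta)$ is annihilated by $\Delta-\rho^2\partial_\rho^2+\rho\partial_\rho-1$. Taking the $N$th Fourier coefficient gives
$$
\sin^2\!\psi\;\mathbb Eq^2+2\rho^2P=N^2+\rho^2. \tag{4}
$$
For $\psi\le1/2$ this yields $P\lesssim\min\{N^2,N/\psi\}$ and $|b_N''|\lesssim N^2b_N$.

For a lower bound on $P$, suppose that $4\psi^2P^2+2P\le N^2/2$ at some $\psi\in(0,1/2]$. Since $P$ decreases, (4) gives $\operatorname{Var}q\ge N^2/(2\sin^2s)$ at every angle $s\in[\psi,2\psi]$. Integrating $P'$ gives $P(\psi)\ge\frac12N^2\log2>N^2/4$, a contradiction. Therefore
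$$
-b_N'\asymp N\min\{1,N\psi\}\,b_N\qquad(\psi\le1/2). \tag{5}
$$

**Higher frequencies.** The ratio of the coefficients of $\rho^q$ in $b_{N+2}$ and $b_N$ is $(q-N)/(q+N+2)$, which increases with $q$. Thus $b_{jk}/b$ and $\partial_\rho b_{jk}/\partial_\rho b$ increase with $\rho$. As $\rho\to1$, the first term of (4) vanishes by dominated convergence, so $P\to(N^2+1)/2$. Evaluating both ratios at $\rho=1$ gives
$$
b_{jk}\le j^{-4}b,\qquad|b_{jk}'|\le j^{-2}|b'| .
$$
For odd $j$ we have $|\cos jt|\le j|\cos t|$ and $|\sin jt|\le j|\sin t|$. Also, $\sum_{j=3,5,\dots}j^{-2}<\frac14$. Consequently,
$$
\varphi=b\cos k\theta\,(1\pm\tfrac14),\qquad\partial_\theta\varphi=-kb\sin k\theta\,(1\pm\tfrac14),\qquad\partial_\psi\varphi=b'\,(\cos k\theta\pm\tfrac14),
$$
where $\pm\frac14$ denotes an error of at most $\frac14$.

**Conclusion.** Since $D\asymp|\sin k\theta|+\min\{1,k\psi\}$, these formulas and (5) give $\|\nabla\varphi\|\asymp kbD$ for $\psi\leq1/2$. In sector 0,
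$$
\gamma-\varphi=\sum_j\big(b_{jk}(0)-b_{jk}(\psi)\big)+\sum_jb_{jk}(\psi)(1-\cos jk\theta)\asymp\gamma\min\{1,k\psi\}^2+b(\psi)(k\theta)^2\asymp\gamma D^2 .
$$
The other sectors are symmetric.

For $\psi\le1/2$, the Hessian is controlled by the first and second partial derivatives in $(\psi,\theta)$ and by $\cot\psi\,\partial_\psi\varphi$. Each is $O(\sum_jj^2k^2b_{jk})=O(k^2b)$.

Part 2 follows from (5) when $\psi\le1/2$. It extends to larger $\psi$ because $|\varphi|\lesssim b$ and $\|\nabla\varphi\|\lesssim\partial_\rho b+kb/\rho$, and both bounds increase with $\rho$. ∎

### A.2 Proof of Lemma 3.3

If $|\varphi|\ge E^2/2$, then $\psi<k^{-1/2}$, and Lemma 3.1 gives
$$
\|\nabla\varphi\|^2\gtrsim k^2b^2(\gamma-|\varphi|)/\gamma,\qquad b\gtrsim|\varphi|. \tag{6}
$$
In this region $b$ changes by at most a constant factor over a distance $1/k$. Write $\ell(t)=\log\frac t{\gamma-t}$. By symmetry, we treat only positive signs.

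**(a)** Let $t_1$ be the last time before $t$ at which $\chi=1$. On $[t_1,t]$ define $\tilde\varphi=\varphi(u)+\frac12\int_{t_1}\epsilon^2$. Then $\tilde\varphi'\ge\frac13\|\nabla\varphi\|^2$ and $0\le\tilde\varphi-\varphi\le E^2/2$.

Suppose that $\tilde\varphi(t)\le\gamma-E^2$. Whenever $\tilde\varphi\ge E^2$, (6) gives $\ell(\tilde\varphi)'\gtrsim k^2\tilde\varphi$. Hence
$$
\chi(t)-1\le E+\int_{t_1}^t\tilde\varphi\le E+k^4E^2+Ck^{-2}\log(1/E)<1 ,
$$
a contradiction. Thus $\varphi(u(t))\geq\gamma-2E^2$, and Lemma 3.1(1) gives the distance bound.

**(b)** Along the undisturbed solution, $\varphi$ and $\bar\chi$ increase. Put $\lambda=\ell(\varphi(\bar u))$. By (6),
$$
\lambda'\gtrsim\frac{k^2b^2}{\varphi}\tanh\bar\chi\gtrsim k^2b\tanh\bar\chi . \tag{7}
$$
Let $\varphi_0=\varphi(u^0)$. After time $1/(k\varphi_0)$ we have $\tanh\bar\chi\gtrsim1/k$, so $\lambda'\gtrsim k\varphi$. Since $(\gamma-\varphi)/\varphi=e^{-\lambda}$,
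$$
\gamma t-\bar\chi(t)\le\int_0^\infty(\gamma-\varphi)\lesssim\frac\gamma{k\varphi_0}+\frac1k\int_{\lambda(0)}^\infty e^{-\lambda}d\lambda\lesssim\frac\gamma{k\varphi_0}.
$$
This proves the last assertion of (b).

Let $t_2$ be the first time at which $\varphi(\bar u)\ge\gamma-\zeta$. On $[0,t_2]$, the function $\lambda$ increases by at most $2\log(1/\zeta)$. Also $(\log\cosh\bar\chi)'\lesssim\lambda'/k^2$, so $\cosh\bar\chi\le2$ there. The arithmetic–geometric mean inequality gives
$$
kb\le\frac{k^2b^2}\varphi\tanh\bar\chi+\frac\varphi{\tanh\bar\chi}\lesssim\lambda'+(\log\sinh\bar\chi)' .
$$
We use this after time 1, where $\sinh\bar\chi\ge\zeta$, and we use $kb\lesssim1$ before time 1. Together with (7), this gives
$$
\int_0^{t_2}(kb+k^2b\tanh\bar\chi)\lesssim\log(1/\zeta).
$$
Let $Q=|\chi-\bar\chi|+\|u-\bar u\|$. While $Q\le1/k$, Lemma 3.1(3) gives
$$
Q'\le C(kb+k^2b\tanh\bar\chi)Q+2\epsilon,
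$$
with $b$ evaluated at $\bar u$. By Grönwall's inequality, $Q\le2\zeta^{-C}E\le\zeta^2$ up to time $t_2$, provided that $K_0$ is large.

After $t_2$, as long as $\varphi(u)\ge0$ we have $\chi\ge-2\zeta^2$, and therefore $\varphi(u)'\ge-\epsilon^2/2-C\zeta^2(1+\epsilon)$. Hence $\varphi(u)\ge\gamma-3\zeta$ from $t_2$ on. So $\varphi(u)$ never vanishes, and $u$ stays in its sector. Integrating $\chi'-\bar\chi'$ gives $|\chi-\bar\chi|\lesssim k^4\zeta$.

**(c)** Let $Q=|\chi|+\|u-u^0\|$. While $Q\le1/k$, we have $Q'\le\zeta+Ckb(\psi^0)Q+2\epsilon$, so $Q(t)\le k^{-2}e^{Ckb(\psi^0)t}$. Thus $Q\le1/k$ until time $t_b$. Afterwards use $|\chi'|\le\gamma+\epsilon$. ∎

## B Proof of Theorem 5.1

We write $X\lessapprox Y$ for $X\le n^{C\delta}Y$. By (3), this absorbs fixed powers of $k$, $d$, $\log n$, $n/\alpha$ and $T$. Put $\xi=k^4/\sqrt n$ and $\hat x_i=x_i/\|x_i\|$.

### B.1 Sample and Initialization Guarantees

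**Lemma B.1.** *With high probability, the following hold.*

1. *$1/k\le\|x_i\|\le k$ for all $i$, $\ \sum_j\nu_j\le2$, and $|\|y\|_n^2-1|\le\xi$.*
2. *For every unit $u$, we have $\|u\cdot x\|_n\le2$ and $\|G_y(u)-\varphi(u)u-\nabla\varphi(u)\|\le\xi$. For every $h\geq0$, at most a fraction $h+\xi$ of the samples satisfy $|u\cdot x_i|\le h$.*
3. *Every sum of two or four terms $\pm\hat x_i$ that does not cancel identically has norm at least $1/k$.*

*Proof.* Part 1 follows from Gaussian tail bounds and Chebyshev's inequality.

For part 2, truncate to $\|x\|\le k$. A VC class of dimension $O(d)$, weighted by a fixed function bounded by $M$, has expected uniform deviation $O(M\sqrt{d/n})$. Apply this coordinatewise to halfspaces and slabs, with $M\lesssim k^2$, and use Markov's inequality. The choice of $\sigma'(0)$ affects fewer than $d$ samples for each $u$.

For part 3, condition on all but one of the vectors with a nonzero coefficient. That vector must then lie in a given ball of radius $1/k$, which has probability at most $(C/k)^{d-1}$. There are $O(n^4)$ sums. ∎

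By Cauchy–Schwarz, for all $r,w$ and unit $u$,
$$
\|G_r(w)\|\le2\|r\|_n,\qquad\|G_r(w)-G_r(u)\|\le k\,(k\|w-u\|+\xi)^{1/2}\|r\|_n . \tag{8}
$$

**Lemma B.2.** *With high probability, for every $r\in\mathbb R^n$:*

*(a) $|G_r(u^0)|_2^2\lessapprox n^{2/3}|F_r(u^0)|_2^2+n^{-1/3}\|r\|_n^2$.*

*(b) There is a family $g=(g_j)$ with $|g|_4\le k^6/4$ and $\sum_j\nu_jg_jF_r(u_j^0)\ge\|r\|_n/\sqrt n$.*

*Proof.* Normalize $\|r\|_n=1$. We first replace the sums over neurons by expectations over a uniform $u$. Write a standard Gaussian vector as $W=\varrho u$ with $\varrho=\|W\|$.

For (a), expand $F_r(W)$ in Hermite polynomials and split at degree $q=n^{2/3}$. The low degrees contribute at most $q\,\mathbb EF_r(W)^2=qd\,\mathbb EF_r(u)^2$ to $\mathbb E\|G_r\|^2$. The squared normalized Hermite coefficient of $\sigma$ at degree $l$ is $O(l^{-5/2})$. By the triangle inequality over samples, the high degrees therefore contribute $O(k^2q^{-1/2})$.

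For (b), let $v_i=r_i/\sqrt n$ and define
$$
g(u)=-\sum_iv_i\,\mathbb E_\varrho\big[\varrho\cos(k^2\varrho\,u\cdot\hat x_i)\big].
$$
Then
$$
\mathbb E[g(u)F_r(u)]=-\frac1n\sum_{i,l}v_ir_l\|x_l\|\;\mathbb E\big[\cos(k^2W\cdot\hat x_i)\,\sigma(W\cdot\hat x_l)\big].
$$
For $i=l$, integration by parts shows that the last expectation is $-k^{-4}/\sqrt{2\pi}+O(k^{-8})$. For $i\ne l$, conditioning on $W\cdot\hat x_l$ and using Lemma B.1(3) bounds it by $e^{-k^2/4}$ in absolute value. Thus $\mathbb E[gF_r]\gtrsim k^{-5}n^{-1/2}$.

By Lemma B.1(3), a product of four of these cosines has expectation at most $e^{-k^2/2}$ unless its indices are paired. Hence
$$
\mathbb Eg^4\le d^2\,\mathbb E\Big(\sum_iv_i\cos(k^2W\cdot\hat x_i)\Big)^4\lesssim d^2 .
$$

We now pass to $m$ neurons. For any function $h$,
$$
\mathbb E\Big(\sum_j\nu_jh(u_j^0)-\mathbb Eh\Big)^2\le\frac{3\,\mathbb Eh^2}m. \tag{9}
$$
The averages of $F_r^2$, $\|G_r\|^2$, $gF_r$ and $g^4$ are forms in $r/n$ and $v$. Their coefficients are averages of functions bounded by $k^2$. By (9) and Markov's inequality, with high probability the root-mean-square error of these coefficients is at most $k^3/\sqrt m\le n^{-2}$. By Cauchy–Schwarz, the four averages then change by at most $n^{-2}$, $n^{-2}$, $n^{-3/2}$ and $1$, uniformly in $r$. Multiplying $g$ by $Ck^5$ finishes the proof. ∎

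### B.2 Optimization

**Lemma B.3.** *Suppose that $|w-u^0|_2\le n^{-1/2+2\delta}$ and $\|r\|_n\le2$. Let $\Lambda_j$ be the supremum of $\|G_r\|$ on the segment from $u_j^0$ to $w_j$. Then*
$$
|\Lambda|_4^4\lessapprox n^{2/3}|F_r(w)|_2^2+n^{-1/3},\qquad|F_r(w)|_2\ge\frac{\|r\|_n}{k^6\sqrt n}.
$$

*Proof.* By (8), we have $\Lambda_j\le4$ and
$$
|\Lambda|_2^2\lessapprox|G_r(u^0)|_2^2+n^{-1/2},\qquad |F_r(u^0)|_2^2\lessapprox|F_r(w)|_2^2+n^{-1}.
$$
Lemma B.2(a) gives the first claim.

For the second, normalize $\|r\|_n=1$. We may assume $|F_r(w)|_2\le n^{-1/2}$, so that $|\Lambda|_4\lessapprox n^{-1/12}$. With $g$ from Lemma B.2(b), Hölder's inequality gives
$$
\Big|\sum_j\nu_jg_j\big(F_r(w_j)-F_r(u_j^0)\big)\Big|\le|g|_4|\Lambda|_4|w-u^0|_2\lessapprox n^{-7/12}.
$$
Therefore $|g|_2|F_r(w)|_2\ge1/(2\sqrt n)$, and $|g|_2\leq k^6/2$. ∎

As long as $|w-u^0|_2\le n^{-1/2+2\delta}$, Lemma B.3 gives $\|\Theta'\|_\alpha\ge\|a'\|_\alpha\ge\|r\|_n/\sqrt T$. Hence
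$$
-\|r\|_n'=\frac{\|\Theta'\|_\alpha^2}{\|r\|_n}\ge\max\Big\{\frac{\|r\|_n}T,\frac{\|\Theta'\|_\alpha}{\sqrt T}\Big\}.
$$
Integrating gives $|w-u^0|_2\le2\sqrt{T/\alpha}\le2k^6n^{-1/2+\delta}$, so the displacement condition never fails. Both assertions of Theorem 5.1 follow. ∎

## C Proof of Theorem 5.2

Take $\zeta$ and $E$ from Lemma 3.3, and set
$$
\eta=k^{-11}=\zeta^{1/8},\qquad z_0=E/k^7,\qquad\tau=k^5\sqrt{\alpha/n}.
$$
Choose $K\geq12$ so large that $\tau\le z_0^3$ and $k^K\ge k^6\zeta^{-3}$.

Let $A$ be the set of neurons that start with $\psi\le k^{-1/2}$, and let $B$ be the rest. By Lemma 3.2 and Markov's inequality, with high probability
$$
\alpha\sum_{j\in A}\nu_j\le1/n. \tag{10}
$$
Split $f=f_A+f_B$ and $z:=\gamma\|a\|_\alpha^2=z_A+z_B$ accordingly, and put $s=\langle y,f\rangle_n$. The flow gives $z_A'=2\gamma\langle r,f_A\rangle_n$ and $z_B'=2\gamma\langle r,f_B\rangle_n$.

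We say that $B$ is *at rest* if $|\chi_j|+\|u_j-u_j^0\|\le1/k$ for all $j\in B$. In that case Lemmas 3.1 and B.1 give $\|G_y(u_j)\|\le2\xi$ on $B$. Suppose that $B$ is at rest and $z\le1$. Using $|a_j|\|w_j\|\le a_j^2+1$ on $A$, we obtain, for every $\lambda\in[0,1]$,
$$
|\langle y,f_B\rangle_n|\lesssim\xi\sqrt\alpha\|a\|_\alpha\lesssim\tau,\qquad s\le z_A+C\tau, \tag{11}
$$
$$
|\chi_j'|+\|u_j'\|\lesssim\xi+\|f-\lambda y\|_n\qquad(j\in B), \tag{12}
$$
$$
z_B'/\gamma+\|f_B\|_n^2\le C\tau+\|f_A-\lambda y\|_n^2 . \tag{13}
$$
For (13), substitute $r=(1-\lambda)y-(f_A-\lambda y)-f_B$ in the formula for $z_B'$.

### C.1 Initialization Guarantees

For a starting point $u$ and a time $1/\gamma\le t\le k^4$, define
$$
\mathcal M(u,t)=\mathbf 1\{|\varphi(u)|\ge\zeta\}\sinh^2\bar\chi(t),\qquad\mu(t)=\mathbb E_u\mathcal M(u,t),
$$
$$
\mathcal N(u,t)=\mathbf 1\{\psi\le k^{-1/2},\ |\varphi(u)|<\zeta,\ \gamma(t-t_b)\ge1\}\,\sinh^2\!\big(1+\gamma(t-t_b)\big).
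$$
By symmetry, each sector contributes $\mu/(2k)$ to $\mu$.

Call $u$ *typical* if $|\cos k\theta|\ge1/2$. Typical points with $\psi\le1/k$ have probability at least $k^{-d}$, and Lemma 3.3(b) gives $|\bar\chi(t)|\ge\gamma t-C/k$ for them. Since $|\bar\chi(t)|\le\gamma t$ always,
$$
\mu(t)\gtrsim k^{-d}e^{2\gamma t},\qquad\mathcal M,\mathcal N\lesssim k^d\mu . \tag{14}
$$

Next, fix a value of $\psi$ at which $\mathcal N$ can be nonzero. Then $t_b\le k^4$, so $b(\psi)\ge k^{-5}$. The conditional probability that $|\varphi|<\zeta$ is therefore $O(k^5\zeta)$. Typical points with this $\psi$ have conditional probability $2/3$, and they satisfy $|\bar\chi(t)|\ge\gamma(t-t_b)\ge1$ by Lemma 3.3(b). It follows that $\mathbb E\mathcal N\lesssim k^5\zeta\mu$.

By (9) and (14), the weighted sums below have variance $O(k^d\mu^2/m)$. Apply Chebyshev's inequality and a union bound over the sectors and the times $t\in\zeta\mathbb Z\cap[1/\gamma,k^4]$. Except with probability $O(k^{d+5}/(m\zeta^3))=O(1/k)$,
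$$
\Big|\sum_{j:\,u_j^0\in\text{sector }l}\nu_j\mathcal M(u_j^0,t)-\frac{\mu(t)}{2k}\Big|\le\zeta\mu(t),\qquad\sum_j\nu_j\mathcal N(u_j^0,t)\lesssim k^5\zeta\mu(t). \tag{15}
$$

### C.2 Clustering

Let $t_0$ be the first time at which $z=z_0$, or $k^4/2$ if that is earlier. On $[0,t_0]$ we have $\|f_A\|_n\lesssim k^2z_0$. While $B$ is at rest, (13) with $\lambda=0$ gives
$$
\int\|f\|_n^2\lesssim k^8z_0^2,\qquad\int\|f\|_n\lesssim k^6z_0 .
$$
By (12), $B$ moves by only $O(k^6z_0)$, so it stays at rest on $[0,t_0]$. By (2) and Lemma B.1, every neuron satisfies (1) with $\epsilon=\xi+2\|f\|_n$. Thus Lemma 3.3 applies.

Call a neuron of $A$ *active* if $|\chi_j|\ge2$. By (10), the inactive neurons of $A$ contribute $O(1/n)$ to $\|f_A\|_n$ and to $z_A/\gamma$. No neuron is active before time $1/\gamma$.

Each active neuron is within $O(E)$ of some $p_l$ and has sign $(-1)^l$. Let $M_l$ be the sum of $\alpha\nu_ja_j^2$ over this cluster. If $|\varphi(u_j^0)|\ge\zeta$, Lemma 3.3(b) shows that neuron $j$ stays in its sector and that
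$$
a_j^2=(1+O(k^4\zeta))\mathcal M(u_j^0,t)+O(1).
$$
Every other active neuron has $a_j^2\le\mathcal N(u_j^0,t)$, by Lemma 3.3(c). At the grid times in $[1/\gamma,t_0]$, (15) therefore gives
$$
M_l=\alpha\mu(t)\Big(\frac1{2k}+O(k^5\zeta)\Big)+O(1/n).
$$

This has two consequences. First, $\alpha\mu(t)\lesssim k^2z_0$. By (14), $t_0\lesssim k^2d\log k$, so $t_0<k^4/2$ and $z(t_0)=z_0$. Second, $M_l=z_A/(2k\gamma)+O(k^7\zeta z_0)$, and hence
$$
\|f_A-z_Ay\|_n\lesssim k^8\zeta z_0 .
$$
The last bound holds on all of $[0,t_0]$, because $f_A$ and $z_A$ change at rate $O(k^2z_0)$ between grid times. Now (13) with $\lambda=z_A$ gives
$$
\sup_{[0,t_0]}z_B/\gamma+\int_0^{t_0}\|f_B\|_n^2\lesssim k^{20}\zeta^2z_0^2 .
$$

Since $z'\le2\gamma s\le2\gamma(z+C\tau)$, we have $t_0\ge1$ and $z\ge z_0/2$ on $[t_0-1,t_0]$. Lemma 3.3(a) and (11) give $s\ge z_A-O(k^2z_0E^2+\tau)$. Thus there is a time $t_1\in[t_0-1,t_0]$ at which
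$$
z\ge z_0/2,\qquad z-s\lesssim k^{20}\zeta^2z_0^2,\qquad\|f-zy\|_n^2\lesssim k^{20}\zeta^2z_0^2 . \tag{16}
$$

### C.3 Fitting the Teacher

For a sufficiently large absolute constant $C_1$, define
$$
\Delta=z-\tfrac12z^2+L(t)-L(0)+C_1\tau=(1-z)(z-s)+\tfrac12\|f-zy\|_n^2+C_1\tau+O(\xi).
$$
While $B$ is at rest and $z\le1$, (11) gives $\Delta\ge\frac12\|f-zy\|_n^2$.

Put $R=\langle r,f\rangle_n$ and $Z=z+z_B+\tau$, so that $z'=2\gamma R$. The identity $R=2(L(0)-L(t))-s$ and (11) give
$$
R\ge z(1-z)+z_B+\tau-2\Delta\ge(1-z)Z-2\Delta . \tag{17}
$$
Keeping only the radial part of each $w_j'$, we have
$$
-L'\ge\alpha\sum_j\nu_j(a_j^2+\|w_j\|^2)F_r(u_j)^2,\qquad R=\alpha\sum_j\nu_ja_j\|w_j\|F_r(u_j).
$$
The ratio $a_j^2\|w_j\|^2/(a_j^2+\|w_j\|^2)$ is at most $a_j^2/2+1/4$, and also at most $a_j^2$. Use the first bound on $A$ and the second on $B$. Cauchy–Schwarz then gives $-L'\ge2\gamma R^2/Z$. Hence, by (17),
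$$
\Delta'\le\frac{2\gamma R}Z\big((1-z)Z-R\big)\le2\gamma(1-z)\big((1-z)Z-R\big)\le4\gamma\Delta .
$$

Let $\Omega=z/(1-z)$. Follow the flow from $t_1$ for as long as $t\le k^4$, $z\le1-\eta$, $\Delta\le\zeta\Omega^2$ and $B$ is at rest. On this interval $\Delta\le\eta^5z(1-z)$, so (17) gives
$$
(\log\Omega)'\ge2\gamma-k^{-4}.
$$
We check which of the four conditions ends the interval.

- The ratio $\Delta/\Omega^2$ grows by a factor of at most $e^2$. By (16), it stays $O(k^{20}\zeta^2)$, which is less than $\zeta$.
- We have $\|f-zy\|_n\le2\eta^3$, so $B$ stays at rest by (12).
- The growth of $\Omega$ limits the length of the interval to $O(k^2\log k)$.

The interval therefore ends at a time $t_2\le k^4$ with $z=1-\eta$. At that time $\|r\|_n\le2\eta$ and $\|a\|_\alpha\lesssim k$.

### C.4 Finishing the Proof

By Theorem 5.1, $\|a\|_\alpha\lesssim k+\eta\sqrt T$ for all $t\ge t_2$. The path norm then satisfies
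$$
\sum_j|\tilde a_j|\|\tilde w_j\|\le\|a\|_\alpha\|w\|_\alpha\lesssim\sqrt\alpha\,(k+\eta\sqrt T)\lesssim k^{-5}\sqrt n .
$$

We use the following consequence of Theorem 1 of Srebro et al. (2010). Suppose that a class has squared loss bounded by $M$ and worst-case Rademacher complexity $\mathfrak R$. Then with probability $1-1/k$, every member satisfies
$$
\operatorname{err}(f)\le2\|f-y\|_n^2+C\big(\mathfrak R^2\log^3n+M\log k/n\big).
$$
Apply this to the inputs conditioned on $\|x\|\le k$, and to the networks of path norm at most $P=k^{-4}\sqrt n$. Here $M\lesssim P^2k^2$ and $\mathfrak R\lesssim Pk/\sqrt n$ (Neyshabur et al., 2015b). Inputs with $\|x\|>k$ add $O(ne^{-k^2/8})$ to the test error. Since $\log n\le k$, we obtain
$$
\operatorname{err}(f_t)\lesssim\eta^2+k^{-6}\log^3n\lesssim k^{-3}\qquad\text{for all }t\in[t_2,\infty].\qquad∎
$$

## D Proof of Theorem 5.3

The inputs and the initialization are rotation invariant, and the flow is equivariant. We may therefore draw $(e_1,e_2)$ from any distribution independent of them. Identify $\mathbb R^d$ with $\mathbb C^{d/2}$, draw $\omega\sim N(0,I_d)$, and set $e_1=\omega/\|\omega\|$ and $e_2=\mathrm i e_1$. Then
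$$
y_i=\|x_i\|\,h(Z_i)/\|\omega\|,\qquad Z_i=(\hat x_i\cdot\omega,\ \hat x_i\cdot\mathrm i\omega)\sim N(0,I_2),
$$
where $h$ is the teacher viewed as a function on $\mathbb R^2$. With high probability $\|\omega\|\ge1/k$. Put $\beta=\varepsilon/250$.

### D.1 Moments of the Labels

**Lemma D.1.** *With high probability over the inputs, every fixed $v\in\mathbb R^n$ with $\|v\|_n\le1$ satisfies*
$$
\mathbb E_\omega\big[\langle y,v\rangle_n^4;\ \|\omega\|\ge1/k\big]\lessapprox n^{-2},\qquad\mathbb P_\omega\big(|\langle y,v\rangle_n|>n^{-\beta},\ \|\omega\|\ge1/k\big)\le3k^{-(1-\varepsilon/5)d}.
$$

*Proof.* Let $X=\frac1n\sum_iv_i\|x_i\|h(Z_i)$. Let $q$ be even with $n^q\le k^{5d}$, so that $q\le5\delta d$. We expand $\mathbb EX^q$ over $q$-tuples of indices. Since $|h(Z)|\lesssim\|Z\|$, we have $\|h\|_{L^{2q}}\lesssim\sqrt q$, which is less than $k$.

The tuples in which every index is repeated contribute at most $(k^3/\sqrt n)^q$. Indeed, there are at most $q^q$ patterns of repetitions, and for each pattern the sum of $\prod|v_i|$ is at most $n^{q/2}$.

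In any other tuple, take the first index $i$ that occurs once. Let $\varsigma$ be the distance from $\hat x_i$ to the complex span of the other inputs in the tuple. Conditionally on their $Z$'s, the vector $Z_i$ is Gaussian with covariance $\varsigma^2I_2$. The squared $L^2$ norm of the conditional mean of $h(Z_i)$ is therefore $\mathbb E\,h(Z)h(\tilde Z)$, where $Z,\tilde Z$ are standard Gaussian with correlation $1-\varsigma^2$.

Expanding $h(\tilde Z)$ into its neurons shows that this quantity equals $\varphi/\gamma$ at $\theta=0$ and $\cos\psi=1-\varsigma^2$. Here $\psi\ge\varsigma$. Lemma 3.1(2) and Cauchy–Schwarz thus bound the expected product of the $h$'s by $Ck^qe^{-ck\varsigma}$ in absolute value.

Call the tuple *degenerate* if $\varsigma\le\varsigma_0:=k^{-1+\varepsilon/20}$, and let $\pi_q$ be the fraction of all tuples that are degenerate. Since $k^{\varepsilon/20}\gg d\log k$,
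$$
\mathbb EX^q\le2(k^3/\sqrt n)^q+(k^2\|v\|_\infty)^q\pi_q . \tag{18}
$$
Over the draw of the inputs, $\varsigma^2$ has the $\mathrm{Beta}(d/2-q',q')$ distribution for some $q'<q$. Hence $\mathbb E\pi_q\le2^d\varsigma_0^{d-2q}$. With high probability there is no degenerate quadruple, and (18) gives the first claim.

For the second claim, let $q$ be the least even integer with $n^{q/4}\ge k^d$. Then $n^q\le k^{5d}$. By Markov's inequality, with high probability
$$
\pi_q\le k2^d\varsigma_0^{d-2q}\le k^{-(1-\varepsilon/10)d}.
$$
The entries of $v$ that exceed $n^{2\beta}$ in absolute value contribute $O(kn^{-2\beta})$ to $\langle y,v\rangle_n$, so we may delete them. Then (18) gives
$$
\mathbb P(|X|>n^{-2\beta})\le2n^{-q/4}+n^{5\beta q}\pi_q\le3k^{-(1-\varepsilon/5)d}.
$$
The claim follows because $|\langle y,v\rangle_n|\le k|X|$ and $k\ll n^\beta$. ∎

### D.2 Comparison with Frozen Features

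Let $T'=2T\log n\lessapprox1$. Let $\bar a$ and $\bar r$ be the output weights and the residual of the flow in which $w=u^0$ is frozen. Then $\bar r_t=e^{-tH}y$, where $H$ is positive semidefinite, $\|H\|\le8\alpha$, and $H$ does not depend on $\omega$.

Each $\bar a_j(t)$ with $t\leq T'$, and each coordinate of $G_{\bar r_t}(u_j^0)$, therefore has the form $\langle y,v\rangle_n$. Here $v$ is independent of $\omega$ and $\|v\|_n\lessapprox1$.

Use the tail bound of Lemma D.1 on a time grid of spacing $n^{-2}$. This involves at most $mdn^3\le k^{(1-\varepsilon/2)d}$ vectors, and $\bar r$ changes by $O(1/n)$ between grid points. Use the fourth-moment bound together with Markov's inequality. With high probability,
$$
\max_j\sup_{t\le T'}\|G_{\bar r_t}(u_j^0)\|\lessapprox n^{-\beta},\qquad\int_0^{T'}|\bar a|_4^4\lessapprox n^{-2}. \tag{19}
$$

**Lemma D.2.** *For all $t\le T'$, we have $\|w-u^0\|_\alpha\le n^{-\beta}$ and $\max_j\|w_j-u_j^0\|\le n^{-\beta}$.*

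*Proof.* We work on the maximal initial interval on which both bounds hold, and we improve both.

Write $v=a-\bar a$. Then
$$
\bar r-r=\alpha\sum_j\nu_jv_j\sigma(u_j^0\cdot x)+\mathcal E_1,\qquad v_j'=F_{r-\bar r}(u_j^0)+\mathcal E_{2,j},
$$
where
$$
\mathcal E_1=\alpha\sum_j\nu_ja_j\big(\sigma(w_j\cdot x)-\sigma(u_j^0\cdot x)\big),\qquad \mathcal E_{2,j}=F_r(w_j)-F_r(u_j^0).
$$
Theorem 5.1 gives $\|a\|_\alpha\lessapprox1$, so $\|\mathcal E_1\|_n,\|\mathcal E_2\|_\alpha\lessapprox n^{-\beta}$. Moreover,
$$
\tfrac12(\|v\|_\alpha^2)'\le-\tfrac12\|r-\bar r\|_n^2+\tfrac12\|\mathcal E_1\|_n^2+\|v\|_\alpha\|\mathcal E_2\|_\alpha .
$$
Integrating gives
$$
\sup\|a-\bar a\|_\alpha+\int\|r-\bar r\|_n\lessapprox n^{-\beta}. \tag{20}
$$

Let $\Lambda_j$ be as in Lemma B.3. By (8) and (19),
$$
|a_j'|\lessapprox n^{-\beta}+\|r-\bar r\|_n,\qquad\max_j\Lambda_j\lessapprox n^{-\beta/2}+\|r-\bar r\|_n .
$$
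By (20), $|a_j|\lessapprox n^{-\beta}$ and $\int\max_j\Lambda_j\lessapprox n^{-\beta/2}$. Since $\|w_j'\|\le|a_j|\Lambda_j$, we obtain
$$
\max_j\|w_j-u_j^0\|\lessapprox n^{-3\beta/2}.
$$

The energy identity gives $\int|F_r(w)|_2^2\le L(0)/\alpha\lessapprox1/n$. Lemma B.3 then gives $\int|\Lambda|_4^4\lessapprox n^{-1/3}$. Splitting $a=\bar a+(a-\bar a)$ and using (19) and (20), we get
$$
\|w-u^0\|_\alpha\le\int\Big(\sqrt\alpha\,|\bar a|_4|\Lambda|_4+\|a-\bar a\|_\alpha\max_j\Lambda_j\Big)\lessapprox n^{-1/12}+n^{-3\beta/2}.
$$
When $\delta$ is small compared with $\beta$, both new bounds are strictly below $n^{-\beta}$. ∎

### D.3 Finishing the Proof

By Theorem 5.1, $\int_{T'}^\infty\|r\|_n\le1/n$. By (2) and (8), each neuron moves by $O(1/n)$ after time $T'$. Thus at all times $|a_j|\le1$ and $\|w_j-u_j^0\|\le2n^{-\beta}\le1/k$ for every $j$.

By Lemma 3.2, the probability that some neuron starts with $\psi\le k^{-1+\varepsilon/2}$ is at most $mk^{-(1-\varepsilon/2)(d-2)}\le1/k$. Otherwise every neuron keeps $\psi\ge\frac12k^{-1+\varepsilon/2}$ forever. Lemma 3.1(2) then gives, for all $t\in[0,\infty]$,
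$$
\operatorname{err}(f_t)\ge1-2\,\mathbb E[f_tf^*]=1-2\alpha\sum_j\nu_ja_j\|w_j\|\varphi(u_j)\ge1-Cn\,e^{-ck^{\varepsilon/2}}\ge1-\frac1k .\qquad∎
$$
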